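# Learning How Much to Risk: The Statistical Complexity of Safe Exploration Without a Mentor

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns alone has nobody to stop it from making an irreparable mistake. Existing guarantees for this situation rely on particular structure, such as Lipschitz or linear rewards, and do not say what safe learning costs in general. We characterize this cost for arbitrary model classes under a regularity condition on the observations. The setting covers structured bandits, abstention bandits with rewards as low as $-\infty$, and episodic Markov decision processes with inescapable traps. Up to polylogarithmic factors, an additive $\sqrt T$ and a stated slack in the risk level, the minimax regret of a safe learner equals the value of a scheduling problem with no noise and no feedback. We also show that, unless NP = coNP, no one-round game like those used for bounded losses can give such a characterization. For abstention bandits with any totally bounded reward class, we find the exact optimal asymptotic regret per round on every instance. One learner attains it on all instances while staying safe on every input sequence.

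## 1 INTRODUCTION

A robot that falls down a staircase gets no further chance to learn. We call such an error a *catastrophe*, as Plaut et al. (2025a,b) do. Most regret bounds are proved by trying every plausible behavior, so they offer little once some behaviors are fatal.

A mentor can veto dangerous actions, but mentors are scarce. Liaw and Plaut (2026) asked what can be done without one. Their agent sees an i.i.d. input and either abstains or commits, and the reward for committing is Lipschitz and unbounded below. They obtained sublinear regret by never committing far from the origin. They also identified three limitations: the bound suffers from the curse of dimensionality, the assumptions are restrictive, and any error can be amortized over a long enough horizon. They suggested trap states as a model of errors that cannot be amortized.

Behind these limitations lies a question about every form of prior knowledge: **given what the agent knows in advance, can it learn without catastrophe, and at what cost?**

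We study this question for an arbitrary class of models. Each model specifies what every decision earns, what it reveals, and how likely it is to be fatal. We first prove two negative results. Refusing every possibly fatal decision can turn zero regret into linear regret (Theorem 1). Moreover, the cost of safety cannot be read off from a one-round game (Theorem 2), because the order of exploration matters: one experiment can be what makes another safe.

The right object is therefore a sequence. Fix what every decision will appear to do, and write down a list of decisions in advance. Charge each model for regret and danger only until the list has gathered one unit of evidence against it. We call such a list a *curriculum*. Our main result (Theorem 3) is that the best curriculum for the worst appearance determines the minimax regret of safe learning.

**Contributions.**

1. We give upper and lower bounds on the regret of safe learning that match up to polylogarithmic factors and a slack in the risk level. Apart from a regularity condition on observations, the model class is arbitrary. To our knowledge, this is the first such characterization.
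2. We prove that no efficiently certifiable complexity measure can replace ours unless NP = coNP.
3. For abstention bandits, we give a necessary and sufficient condition for sublinear regret, with no Lipschitz assumption and with unconditional catastrophes (Theorem 5).

**Organization.** Section 3 defines the model and Section 4 proves the negative results. Section 5 gives the algorithm and the main theorems. Section 6 outlines the main proof, and the appendices contain the complete proofs.

## 2 RELATED WORK

### 2.1 Complexity measures when errors are recoverable

For bounded rewards, the decision-estimation coefficient (DEC) characterizes minimax regret up to the cost of estimating the model (Foster et al., 2021, 2023; Glasgow and Rakhlin, 2023; Chen et al., 2024). We adopt the protocol of that work, its Hellinger information, and its use of reference models outside the class. Encoding a catastrophe as a huge loss does not give a sharp theory, since those bounds depend polynomially on the range of the losses.

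Our upper bound descends from the halving algorithm for the extended teaching dimension (Moshkov, 1983; Hegedüs, 1995); see also Amin et al. (2011). A curriculum can be viewed as a finite-horizon version of the program of Graves and Lai (1997) with precedence constraints. None of these works involves fatal decisions.

### 2.2 Safe exploration

**Particular structure.** Guarantees are known for linear constraints (Amani et al., 2019; Hutchinson et al., 2025), smooth constraints (Usmanova and Levy, 2025), and calibrated dynamics models (Wendl et al., 2026). Liaw and Plaut (2026) treat Lipschitz rewards that are unbounded below.

**Expanding a safe set.** Moldovan and Abbeel (2012) require that the agent remain able to return home. Sui et al. (2015) and Turchetta et al. (2016) grow a certified region and compete with the best point that this process reaches. The algorithm behind Theorem 5 uses their expansion idea.

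**General classes.** The closest general result is by Sridharan and Yoo (2024). They observe losses in full and bound regret using the eluder dimension of the constraint class. They also prove an asymptotic lower bound from a safe set that cannot be expanded, which is a precursor of our blind spots. Our bounds hold at finite horizons and involve no eluder dimension. Our lower bounds also apply to learners that deliberately accept some risk.

**Asking for help.** Kosoy (2019) and Plaut et al. (2025a,b) avoid catastrophes by querying a mentor. Our learner has none.

### 2.3 Other related work

We use three standard tools: medians in metric spaces (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016), likelihood confidence sets (e.g., Liu et al., 2022), and change of measure through Rényi divergence (van Erven and Harremoës, 2014). Theorem 2 reduces from a problem introduced by Alekhnovich et al. (2001).

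## 3 PRELIMINARIES

**Decisions and models.** Let $\Pi$ be a set of decisions and $T\ge2$ the horizon. A *model* $M$ assigns to each $\pi\in\Pi$:

- a law $P^M_\pi$ for the observation;
- a mean reward $r^M(\pi)\in[-1,1]$;
- a *hazard* $h^M(\pi)\in[0,1]$, the probability that $\pi$ causes a catastrophe.

The learner knows a class $\mathcal M$ containing the true model. In round $t$ it chooses $\pi_t$, possibly at random, and receives an observation with law $P^M_{\pi_t}$. All maps are assumed measurable. We let the interaction continue formally after a catastrophe, which does not affect whether one occurs.

**Objective.** Each model has a *target* $v^M\in[-1,1]$. The usual target is the best reward among decisions of zero hazard. Our results allow any target, which is useful when part of an environment is out of reach. Put $\Delta^M(\pi)=(v^M-r^M(\pi))_+$ and
$$\mathrm{Reg}=\sum_{t=1}^T\Delta^M(\pi_t),\qquad \mathrm{Risk}=\min\Big\{1,\sum_{t=1}^Th^M(\pi_t)\Big\}.$$
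Expected risk is within a factor of two of the probability of a catastrophe (Appendix C). A learner is *$\delta$-safe* if $\mathbb E[\mathrm{Risk}]\le\delta$ in every model. We study
$$R^*(T,\delta)=\inf_{\delta\text{-safe learners}}\ \sup_{M\in\mathcal M}\mathbb E[\mathrm{Reg}],$$
where an empty infimum is $\infty$.

**Regularity.** Define the Hellinger distance $d_\pi\in[0,1]$ by $d_\pi^2(M,M')=1-\int\sqrt{dP^M_\pi\,dP^{M'}_\pi}$. Define the Rényi divergence by $D_{1+\alpha}(P\|Q)=\alpha^{-1}\ln\mathbb E_Q[(dP/dQ)^{1+\alpha}]$. For $\alpha>0$ and $\kappa\ge1$, the class is *$(\alpha,\kappa)$-regular* if for all $M,M',\pi$:

1. $|r^M(\pi)-r^{M'}(\pi)|\le\sqrt\kappa\,d_\pi(M,M')$;
2. if $d_\pi^2(M,M')\le1/\kappa$, then $D_{1+\alpha}(P^{M'}_\pi\|P^M_\pi)\le\kappa\,d^2_\pi(M,M')$.

The first condition says that differences in reward are observable. The second says that an uninformative decision cannot settle a question through a rare lucky observation. Neither condition restricts the hazards, and only our lower bound uses them.

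**Examples.** Appendix C verifies the following.

- *Noise-free problems* with observed rewards are regular for every $\alpha$, with $\kappa=4$.
- *Gaussian bandits.* The observation is a Gaussian vector with covariance $\sigma^2I$, one coordinate of which is the noisy reward. These are regular for every $\alpha$, with $\kappa=O(1+\alpha+\sigma^2)$.
- *Abstention bandits.* Inputs have law $\nu$, and the commit reward is $f:\mathcal X\to[-\infty,1]$. Committing where $f<-1$ is a catastrophe. Write $\tilde f=\max\{f,-1\}$. A commit reveals $\tilde f(x_t)$ plus $N(0,\sigma^2)$ noise. A decision is the set $A$ of inputs on which to commit, so $r=\int_A\tilde f\,d\nu$, $h=\nu(A\cap\{f<-1\})$ and $v=\int f_+\,d\nu$. For fixed $\nu$, every reward class is regular for every $\alpha$, with $\kappa$ depending only on $\alpha$ and $\sigma$.
- *Markov decision processes with traps.* A round is an excursion of $H$ steps from a home state, and a decision is a policy. Each state–action pair may lead to an inescapable trap, with arbitrary model-dependent probability. The observation is the trajectory with traps disabled, and it determines the reward. Suppose trajectory log-likelihood ratios are at most $\Lambda\ge1$. For instance, if transition probabilities agree across models up to a factor $c\ge e$, we can take $\Lambda=H\ln c$. Then the class is $(1/\Lambda,55\Lambda)$-regular.

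## 4 THE LIMITS OF SIMPLE CAUTION

Two natural approaches fail. The first is to refuse every decision that might be fatal.

**Theorem 1 (The need to gamble).** *For every $K\ge2$ there is a noise-free class of $K+1$ models with $R^*(T,1/K)=0$ and $R^*(T,1/(2K))\ge T/2$. In this class, a learner that avoids every decision that is fatal in some model consistent with its data has regret $T$.*

*Proof.* The learner may abstain, for reward 0, or open one of $K$ doors, for reward 1. It observes only the reward, and the target is 1. No door is fatal in $M_0$, and door $j$ alone is fatal in $M_j$.

Choosing a uniformly random door and keeping to it has risk at most $1/K$ and no regret. Observations never distinguish the models, so the refusing learner opens no door. For the same reason, a $\delta$-safe learner opens each door with probability at most $\delta$. If $\delta=1/(2K)$, it opens none with probability at least $1/2$. ∎

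The second approach is to look for a safe version of the DEC. Such coefficients take the worst case, over a reference model and possibly a subclass, of the value of a one-round game. When that game is a matrix game, a large value has a short certificate: the reference, the subclass and a dual solution. We show that safe learning has no certificates of any comparable kind.

We use the following result of Dinur and Safra (2004). Given a monotone formula of size $s$, let OPT be the least number of true variables in a satisfying assignment. For every $\varepsilon>0$, the gap problem of approximating OPT within $2^{(\log s)^{1-\varepsilon}}$ is NP-hard.

**Theorem 2 (The need to plan ahead).** *Consider finite noise-free classes with hazards in $\{0,1\}$, given as tables of size $Z\ge T$, and let $\delta=1/(2|\mathcal M|)$. For every $\varepsilon>0$, approximating $R^*(T,\delta)$ within $2^{(\log Z)^{1-\varepsilon}}$ is NP-hard, even when $R^*\ge\sqrt T/2$.*

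*Consequently, unless NP = coNP, no quantity whose lower bounds have polynomial-time checkable certificates equals $R^*$ up to polylogarithmic factors and an additive $\sqrt T$.*

*Proof.* Take a formula of size $s$ whose output is a gate. Put $W=2s$ and $T=W^2$. The decisions are abstention, one decision per gate, and a chain $a_{i,1},\dots,a_{i,W}$ for each variable $i$. Identify variable $i$ with $a_{i,W}$.

A *lock* is a pair $(a,E)$ of a decision and a set of decisions. We use these locks:

- $(a_{i,j},\{a_{i,j-1}\})$ for each $i$ and $j\ge2$;
- $(a,\{\text{children of }a\})$ for each OR gate $a$;
- $(a,\{c\})$ for each AND gate $a$ and each child $c$ of $a$.

In model $M_0$ nothing is fatal, the output gate pays 1, all other decisions pay 0, and the target is 1. Each lock $(a,E)$ also has a model. In it, all rewards and the target are 0, the decision $a$ is fatal, and every decision in $E$ emits an alarm. The learner observes rewards and alarms.

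Consider the learner that plays the chains of an optimal assignment, then the true gates from the leaves up, and then the output forever. It abstains forever if it hears an alarm. It has no risk, and its regret is at most $W\cdot\mathrm{OPT}+s$.

Conversely, run any $\delta$-safe learner in $M_0$ until it first chooses the output gate. If it plays $a$ before any member of $E$, it would do the same in the model of that lock. So it violates each lock with probability at most $\delta$, and it violates none with probability at least $1/2$. In that case, reaching the output requires completing the chains of a satisfying assignment. Hence
$$\tfrac12W\cdot\mathrm{OPT}\le R^*(T,\delta)\le\tfrac32W\cdot\mathrm{OPT}.$$
The table has size polynomial in $s$, which proves hardness. A quantity as described would certify the instances of the gap problem with large OPT, placing an NP-hard problem in coNP. ∎

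## 5 ALGORITHM AND MAIN RESULT

### 5.1 Arbitrary model classes

A *patchwork* $\bar M$ assigns to each decision $\pi$ a model $\bar M_\pi\in\mathcal M$, using finitely many models in all. It describes how the world appears: decision $\pi$ behaves as $\bar M_\pi$ predicts.

**Definition (Curriculum complexity).** A *curriculum* is a sequence $\pi_1,\dots,\pi_T$. Given a patchwork $\bar M$, the evidence against a model $M$ after $t$ steps is
$$I_t(M)=\sum_{s\le t}d^2_{\pi_s}(M,\bar M_{\pi_s}).$$
Call $M$ *unrefuted* at step $t$ if $I_{t-1}(M)\le1$. Summing over those steps only, put
$$\mathrm{cost}(M)=\sum_{t\text{ unrefuted}}\Delta^M(\pi_t),\qquad \mathrm{risk}(M)=\min\Big\{1,\sum_{t\text{ unrefuted}}h^M(\pi_t)\Big\}.$$
The *curriculum complexity* is
$$\mathsf C(T,\delta)=\sup_{\bar M}\ \inf\ \sup_{M\in\mathcal M}\mathbb E[\mathrm{cost}(M)].$$
The infimum is over random curricula with $\mathbb E[\mathrm{risk}(M)]\le\delta$ for every $M$.

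No observations appear in this definition. The only randomness is the draw of the curriculum, which Theorem 1 shows to be necessary.

Our algorithm follows a curriculum for the median of the surviving models. It repeats each step often enough that a discrepancy which refutes the truth also eliminates many candidates.

Fix $0<\gamma\le1/T$. Let $\mathcal N\subseteq\mathcal M$ be a set of $N$ models such that every $M$ has some $M^\circ\in\mathcal N$ with $\sup_\pi d_\pi(M,M^\circ)\le\gamma/T$. For a finite class we can take $\mathcal N=\mathcal M$. Put
$$\beta=\ln(N/\gamma),\qquad k=\lceil100\beta\rceil,\qquad J=1+\lfloor\log_{3/2}N\rfloor.$$

> **Algorithm 1 (Curriculum halving).** Start with $V=\mathcal N$. After every round, delete from $V$ each model whose likelihood is below $e^{-\beta}$ times the largest likelihood in $\mathcal N$. Repeat the following *phase* until round $T$. If $V$ becomes empty, act arbitrarily.
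>
> 1. Let $V_0=V$, and let $\bar M$ be the median patchwork of $V_0$ (Lemma 1).
> 2. Draw a fresh curriculum for $\bar M$ that has expected risk at most $\delta$ and expected cost at most $\mathsf C(T,\delta)+1$ for every model in $\mathcal M$.
> 3. Play its steps in order, $k$ times each. End the phase after the first step at whose end $|V|\le\frac23|V_0|$.

**Theorem 3.** *Let $\mathcal M$ be any model class, with any targets, and let $\delta\ge0$.*

*(a) If $\mathsf C(T,\delta)<\infty$, Algorithm 1 is $(kJ\delta+4\gamma)$-safe, and in every model*
$$\mathbb E[\mathrm{Reg}]\le kJ\,\big(\mathsf C(T,\delta)+1\big)+8 .$$

*(b) Suppose $\mathcal M$ is $(\alpha,\kappa)$-regular. Put $q=\lceil8\kappa\rceil$, $\ell=\lceil\log_2T\rceil$ and $\delta^+=2q\ell\,\delta^{\alpha/(1+\alpha)}$. Then*
$$R^*(T,\delta)\ge\frac{\mathsf C(T,\delta^+)}{4q\ell}-\sqrt T .$$

The lower bound does not depend on the size of the class. The upper bound depends on it only through $\log N$, so it is polynomial in the number of parameters of a smoothly parametrized class.

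The slack in the risk level depends on the observations. For Gaussian bandits, take $\alpha=\ln(1/\delta)$, so that $\delta^{\alpha/(1+\alpha)}\le e\delta$. Both regret and risk are then determined up to polylogarithmic factors. For abstention bandits, the exponent of $\delta$ can be any constant below 1. For Markov decision processes, the slack is a factor $\Lambda+1$ in $\log(1/\delta)$.

Hazards can also encode graded losses. A loss in $[0,G]$ with $G\ge1$, divided by $GT$, is a hazard whose total never exceeds 1. Taking $\gamma=1/(GT)$, Theorem 3 therefore also determines the minimax expected loss of Gaussian bandits, up to an additive constant and with only polylogarithmic dependence on $G$.

When each decision is either safe or fatal, the slack disappears at small risk levels.

**Corollary 4 (Safety can be amplified).** *Let $\mathcal M$ be a regular class of $N\ge2$ models with hazards in $\{0,1\}$. For every $0<\delta\le\delta_0:=(4q\ell N)^{-(1+\alpha)/\alpha}$,*
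$$\frac{\mathsf C(T,0)}{8q\ell}-\sqrt T\ \le\ R^*(T,\delta)\ \le\ O\big(\log N\,\log(NT/\delta)\big)\big(\mathsf C(T,0)+1\big).$$

*Proof.* Here $\delta^+\le1/(2N)$. A curriculum of expected risk at most $1/(2N)$ has zero risk for all models at once with probability at least $1/2$. Conditioning on this event at most doubles every expected cost, so $\mathsf C(T,0)\le2\mathsf C(T,\delta^+)$. Now apply (b). For the upper bound, apply (a) with risk level 0 and $\gamma=\min\{\delta/4,1/T\}$. ∎

Thus any $\delta_0$-safe learner can be replaced by one with arbitrarily small risk, at a polylogarithmic price. The usual majority vote would not achieve this, since any one of the voting copies could cause a catastrophe. Theorem 1 shows that amplification fails from risk levels of order $1/N$.

### 5.2 Abstention bandits

In the two-action model, the learner can explore all certified inputs at once. This leads to an explicit answer on each instance, even when $\nu$ is unknown.

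Let $\mathcal F$ be a class of commit rewards that is countable or consists of continuous functions. Assume that $\{\tilde f:f\in\mathcal F\}$ has a finite cover of size $N_\epsilon$ in the supremum norm for every $\epsilon>0$. Assume also that $\sigma>0$. With $y_t\in\{0,1\}$ indicating a commit, the regret is $\sum_t\big(f(x_t)_+-y_t\tilde f(x_t)\big)$.

Since distribution shift is the reason for caution, we ask for safety on all inputs. A learner is *$\delta$-robust* if, for every $f\in\mathcal F$ and every fixed input sequence, it causes a catastrophe with probability at most $\delta$.

**Definition (Blind spot).** A measurable set $U\subseteq\mathcal X$ is an *$m$-blind spot* of $f$ if for every $x\in U$ there is $g\in\mathcal F$ with
$$g(x)<-1\qquad\text{and}\qquad\int_{\mathcal X\setminus U}(\tilde g-\tilde f)^2\,d\nu\le\frac1m .$$
Let $b_m(f)$ be the supremum of $\int_Uf_+\,d\nu$ over $m$-blind spots. It is nonincreasing in $m$, and we write $b_\infty(f)$ for its limit.

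In words, each input in $U$ could be fatal, and almost no warning of this would be visible outside $U$.

**Theorem 5.** *Let $m\ge1$ be an integer and $0<\delta<1$. The regret bounds below are for i.i.d. inputs, and hold for every $\nu$ and every $f\in\mathcal F$.*

*(a) Every $\delta$-robust learner, even one that knows $\nu$, satisfies*
$$\mathbb E[\mathrm{Reg}]\ge T\,b_m(f)\Big(1-T\delta-\frac{T^{3/2}}{2\sigma\sqrt m}\Big).$$

*(b) With $\epsilon=1/(11\sqrt m)$, there is a $\delta$-robust learner that does not know $\nu$ and satisfies*
$$\mathbb E[\mathrm{Reg}]\le T\,b_m(f)+\frac T{\sqrt m}+O\Big((1+\sigma^2)\,m^2\log\frac{mN_\epsilon T}\delta\Big).$$

Take $\delta=T^{-2}$. Use $m=T^4$ in (a), and let $m\to\infty$ slowly in (b). It follows that **the optimal asymptotic regret per round is exactly $b_\infty(f)$**, and that one learner attains it for all $f$ and $\nu$ simultaneously. In particular, sublinear regret is possible if and only if $b_\infty(f)=0$. If $\log N_\epsilon$ is polynomial in $1/\epsilon$, regret $T^{1-\Omega(1)}$ is possible if and only if $b_m(f)\le m^{-\Omega(1)}$.

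For example, suppose that a set $S$ is safe under all of $\mathcal F$, and that $\sup_x(g-f)^2\le\Gamma\int_S(g-f)^2d\nu$ for all $f,g\in\mathcal F$. Then $b_m=0$ for $m\ge\Gamma$. For affine rewards with bounded inputs and parameters, the regret bound is then polynomial in $\Gamma$ and the dimension.

## 6 PROOF SKETCH

We outline the proof of Theorem 3. Appendix A gives the details.

The upper bound needs a patchwork from which the truth cannot differ without also differing from many other candidates.

**Lemma 1 (Median patchwork).** *Every finite nonempty $V\subseteq\mathcal M$ has a patchwork $\bar M$ with the following property. For every $M^\circ\in V$ and every sequence $\pi_1,\dots,\pi_t$, at least a third of the models $M'\in V$ satisfy*
$$\sum_{s\le t}d^2_{\pi_s}(M',M^\circ)\ge\frac1{16}\sum_{s\le t}d^2_{\pi_s}(M^\circ,\bar M_{\pi_s}).$$

*Proof idea.* Take a metric median for each decision separately, and then average over the sequence. □

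**Lemma 2 (Elimination).** *Let $M$ be the true model and $M^\circ$ its neighbor in $\mathcal N$. With probability at least $1-4\gamma$, after every round of Algorithm 1 we have $M^\circ\in V$, and every $M'\in V$ satisfies $\sum d^2_{\pi}(M',M^\circ)\le3\beta/2$. The sum is over all rounds played so far.*

*Proof idea.* Apply Ville's inequality to likelihood ratios and to their square roots. □

Together, these lemmas show that a phase ends no later than the step that refutes the truth. The learner therefore only plays steps for which the curriculum's guarantees apply.

For the lower bound, we turn any learner into a curriculum. Fix a $\delta$-safe learner with expected regret at most $R$ in every model of a regular class, and fix a patchwork $\bar M$. A *simulated run* feeds the learner observations from $P^{\bar M_\pi}_\pi$. Write $\bar r(\pi)=r^{\bar M_\pi}(\pi)$ and $B=4R+\sqrt T+2$.

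**Lemma 3 (One run).** *Fix $M\in\mathcal M$. In a simulated run, let $\theta$ be the first $t$ with $I_t(M)>1/(8\kappa)$, or $T$ if there is none. Then*
$$\mathbb E\min\Big\{1,\sum_{t\le\theta}h^M(\pi_t)\Big\}\le2\delta^{\alpha/(1+\alpha)},\qquad \Pr\Big[\sum_{t\le\theta}(v^M-\bar r(\pi_t))_+\le B\Big]\ge\frac12 .$$

*Proof idea.* Until $\theta$, the learner can barely distinguish the simulation from $M$. □

A failure probability of $1/2$ could still cost order $T$. Concatenating several runs does not help, because a run that fails for $M$ keeps spending. We instead interleave the runs, in an order that works for all models.

**Lemma 4 (Merging runs).** *There is a random curriculum for $\bar M$ with expected risk at most $\delta^+$ and expected cost at most $4q\ell(R+\sqrt T)$ for every model.*

*Proof idea.* Label each step by the largest target for which its run is still within the budget $B$, and sort by label. Every model then meets all the steps it can afford before any that it cannot. □

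## 7 CONCLUSION

The cost of learning without catastrophe is governed by the cheapest order in which doubts can be safely removed. For abstention bandits, the reward that caution must give up forever is exactly the reward inside blind spots. Several limitations remain.

**The bounds have gaps.** The factor $kJ$ is of order $\log N\cdot\log(N/\gamma)$. Theorem 3 is therefore sharp for finite and parametric classes, but not for classes of polynomial entropy. Theorem 5 covers such classes, though it matches rates only polynomially. Algorithm 1 is not computationally efficient, and Theorem 2 shows that its planning step is hard in general.

**Regularity cannot simply be dropped.** Take the example of Theorem 1 with $K=T$, and add a decision "look" with reward 0. It returns a uniform door under $M_0$, and a uniform door other than $j$ under $M_j$. Looking once and then using the reported door gives $R^*(T,0)\le1$. However, each look gives evidence at most $1/T$ against $M_j$. For the constant patchwork $M_0$, no model is ever refuted, so $\mathsf C(T,1/(2T))\ge T/2$. Problems of this kind need curricula that react to observations.

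**Surviving agents return home.** Our traps are permanent, but an agent that avoids them starts each round afresh. We do not characterize environments in which harmless choices are also irreversible.

**Broader impact.** These guarantees require the true environment to lie in the model class. They identify what prior knowledge would justify unsupervised exploration, and they give no protection when that knowledge is wrong.

## A PROOF OF MAIN RESULT

### A.1 Upper bound

*Proof of Lemma 1.* Fix $\pi$. For $M'\in V$, let $\rho(M')$ be the least radius for which the closed $d_\pi$-ball around $M'$ contains more than half of $V$. Let $\bar M_\pi$ minimize $\rho$, breaking ties in a fixed order.

These balls around $\bar M_\pi$ and $M^\circ$ intersect, so $d_\pi(M^\circ,\bar M_\pi)\le2\rho(M^\circ)$. By minimality of the radius, at least half of $V$ lies at distance at least $\rho(M^\circ)$ from $M^\circ$. Hence at least half of the $M'\in V$ satisfy
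$$d^2_\pi(M',M^\circ)\ge\tfrac14d_\pi^2(M^\circ,\bar M_\pi).\tag{1}$$

Put $a_s=d^2_{\pi_s}(M^\circ,\bar M_{\pi_s})$ and $A=\sum_sa_s$. Let $Y(M')$ be the sum of $a_s$ over the steps $s$ at which (1) holds for $\pi_s$. Then $0\le Y\le A$, and the average of $Y$ over $V$ is at least $A/2$. So at least a third of $V$ has $Y\ge A/4$. For those models, (1) gives $\sum_sd^2_{\pi_s}(M',M^\circ)\ge A/16$. ∎

*Proof of Lemma 2.* First suppose that the observations come from $M^\circ$. For $M'\in\mathcal N$, let $L_t$ be the likelihood ratio of $M'$ to $M^\circ$ after $t$ rounds. Let $X_t$ be the sum of $d^2_\pi(M',M^\circ)$ over those rounds.

Both $L_t$ and $\sqrt{L_t}\,e^{X_t}$ are nonnegative supermartingales starting at 1; for the second, use $1-d^2\le e^{-d^2}$. By Ville's inequality, with probability at least $1-2\gamma$ none of these $2N$ processes ever exceeds $e^\beta$. On this event $M^\circ$ is never deleted. Any surviving $M'$ has $L_t\ge e^{-\beta}$, and hence $X_t\le3\beta/2$.

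Total variation is at most $\sqrt2$ times Hellinger distance. So the laws of the whole interaction under $M$ and $M^\circ$ differ by at most $T\cdot\sqrt2\gamma/T\le2\gamma$. ∎

*Proof of Theorem 3(a).* Phase $j$ starts with $1\le|V|\le(2/3)^{j-1}N$, so there are at most $J$ phases.

Work on the event of Lemma 2. Suppose a phase completes step $t$ of its curriculum and $I_t(M)>1$. By the triangle inequality,
$$\Big(\sum_{s\le t}d^2_{\pi_s}(M^\circ,\bar M_{\pi_s})\Big)^{1/2}\ge1-\sqrt T\,\frac\gamma T\ge\frac12 .$$
By Lemma 1, a third of $V_0$ has $\sum_{s\le t}d^2_{\pi_s}(M',M^\circ)\ge1/64$. Each step was played $k$ times, and $k/64>3\beta/2$. All these models have therefore been deleted, and the phase ends.

So the true model is unrefuted at every step that is played. Let $\mathrm{cost}_j$ and $\mathrm{risk}_j$ refer to the curriculum of phase $j$, and set them to zero if that phase never starts. Let $F$ be the indicator that the event of Lemma 2 fails. Then
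$$\mathrm{Reg}\le k\sum_{j\le J}\mathrm{cost}_j(M)+2TF,\qquad \mathrm{Risk}\le k\sum_{j\le J}\mathrm{risk}_j(M)+F .$$
Each curriculum is drawn afresh, so its guarantees hold conditionally on the past. Take expectations and use $\mathbb EF\le4\gamma\le4/T$. ∎

### A.2 Lower bound

*Proof of Lemma 3.* Consider the transcript consisting of the learner's random seed, the decisions up to round $\theta$, and the observations before round $\theta$. Let $\mathbb P$ be its law under $M$ and $\bar{\mathbb P}$ its law in the simulation. Let $L=d\bar{\mathbb P}/d\mathbb P$.

The event $\{s<\theta\}$ is determined before the observation of round $s$. On it, regularity gives
$$D_s:=D_{1+\alpha}\big(P^{\bar M_{\pi_s}}_{\pi_s}\,\big\|\,P^M_{\pi_s}\big)\le\kappa\,d^2_{\pi_s}(M,\bar M_{\pi_s}).$$
Thus $\sum_{s<\theta}D_s\le1/8$ on every path. Conditioning round by round gives $\mathbb E_{\mathbb P}[L^{1+\alpha}\exp(-\alpha\sum_{s<\theta}D_s)]=1$. Therefore
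$$\mathbb E_{\mathbb P}[L^{1+\alpha}]\le e^{\alpha/8}.\tag{2}$$

For any $[0,1]$-valued function $X$ of the transcript, Hölder's inequality and (2) give
$$\mathbb E_{\bar{\mathbb P}}X\le2(\mathbb E_{\mathbb P}X)^{\alpha/(1+\alpha)}.$$
Taking $X=\min\{1,\sum_{t\le\theta}h^M(\pi_t)\}$ proves the first claim.

Kullback–Leibler divergence is at most $D_{1+\alpha}$. So (2) and Pinsker's inequality bound the total variation between $\mathbb P$ and $\bar{\mathbb P}$ by $1/4$. By Markov's inequality, $\sum_{t\le\theta}\Delta^M(\pi_t)\le4R$ has $\mathbb P$-probability at least $3/4$. It therefore has $\bar{\mathbb P}$-probability at least $1/2$.

Finally, regularity gives
$$\big|\Delta^M(\pi)-(v^M-\bar r(\pi))_+\big|\le\min\{2,\sqrt\kappa\,d_\pi(M,\bar M_\pi)\}.\tag{3}$$
By Cauchy–Schwarz, these differences total at most $\sqrt T$ over the rounds before $\theta$. Round $\theta$ adds at most 2. ∎

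*Proof of Lemma 4.* Generate $\ell$ independent simulated runs $(\pi_{i,t})_{t\le T}$. Define
$$c_{i,t}(v)=\sum_{s\le t}(v-\bar r(\pi_{i,s}))_+,\qquad \lambda_{i,t}=\max\{v\in\mathbb R:c_{i,t}(v)\le B\}.$$
Each $c_{i,t}$ is continuous and nondecreasing, vanishes for $v\le-1$, and is unbounded. So the maximum exists, and $\lambda_{i,t}\ge v$ exactly when $c_{i,t}(v)\le B$. Moreover, $\lambda_{i,t}$ is nonincreasing in $t$.

Sort the $\ell T$ steps by decreasing $\lambda_{i,t}$, breaking ties by increasing $t$ and then $i$. This preserves the order within each run. Replace each step by $q$ consecutive copies. The first $T$ entries of the resulting list form the curriculum. The construction does not depend on any true model.

Fix $M$, and let $\theta_i$ be the time from Lemma 3 for run $i$. If $\theta_i<T$, the copies of the first $\theta_i$ steps of run $i$ carry evidence greater than $q/(8\kappa)\ge1$ against $M$. They refute $M$.

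*Risk.* It follows that while $M$ is unrefuted, run $i$ contributes only steps with $t\le\theta_i$. Hence
$$\mathrm{risk}(M)\le q\sum_{i\le\ell}\min\Big\{1,\sum_{t\le\theta_i}h^M(\pi_{i,t})\Big\}.$$
By Lemma 3, its expectation is at most $\delta^+$.

*Cost.* Call the entries with $\lambda_{i,t}\ge v^M$ the *head*. They form an initial segment of the list. Each run contributes a prefix to the head, so the sum of $(v^M-\bar r(\pi))_+$ over the head is at most $q\ell B$.

Call run $i$ *good* if $c_{i,\theta_i}(v^M)\le B$. The first $\theta_i$ steps of a good run lie in the head. If $\theta_i<T$, the head refutes $M$. If $\theta_i=T$, the head has at least $T$ entries. In both cases, every step of the curriculum at which $M$ is unrefuted lies in the head.

The unrefuted steps, apart from the last one, carry total evidence at most 1. So if some run is good, (3) and Cauchy–Schwarz give
$$\mathrm{cost}(M)\le q\ell B+\sqrt{\kappa T}+2 .$$
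By Lemma 3, no run is good with probability at most $2^{-\ell}\le1/T$, and the cost is never more than $2T$. Using $q\ge8\kappa\ge8$ and $T\ge2$,
$$\mathbb E[\mathrm{cost}(M)]\le q\ell(4R+\sqrt T+2)+\sqrt{\kappa T}+4\le4q\ell(R+\sqrt T).\qquad∎$$

*Proof of Theorem 3(b).* If $R^*(T,\delta)=\infty$, there is nothing to prove. Otherwise apply Lemma 4 to every patchwork and let $R$ decrease to $R^*(T,\delta)$. ∎

## B PROOF OF THEOREM 5

### B.1 Lower bound

Let $U$ be an $m$-blind spot of $f$. Let $E_t$ be the event that the first commit inside $U$ occurs in round $t$. Fix $x\in U$ and a function $g$ that witnesses it. Condition on $x_t=x$, leaving the earlier inputs i.i.d.

Under $g$, the event $E_t$ implies a catastrophe. Robustness holds for each input sequence, so this event has probability at most $\delta$.

Consider the history before round $t$, stopped just before the reward of the first commit in $U$ is revealed. Together with $x$ and the learner's seed, it determines $E_t$. It contains rewards only from outside $U$. By the chain rule, its laws under $f$ and $g$ have Kullback–Leibler divergence at most $T/(2\sigma^2m)$. Pinsker's inequality gives
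$$\Pr_f[E_t\mid x_t=x]\le\zeta:=\delta+\frac{\sqrt T}{2\sigma\sqrt m}.$$

This holds for all $x\in U$, so $\Pr_f[E_s]\le\zeta$ for every $s$. For $s<t$, the event $E_s$ is independent of $x_t$. Hence $\Pr_f[y_t=1\mid x_t=x]\le T\zeta$ for all $x\in U$.

Abstaining at $x$ costs $f(x)_+$, and the regret of every round is nonnegative. So the expected regret is at least $T(1-T\zeta)\int_Uf_+\,d\nu$. Taking the supremum over $U$ proves (a). ∎

### B.2 Upper bound

**The learner.** Fix an $\epsilon$-cover of size $N_\epsilon$ whose elements take values in $[-1,1]$. Assign each $g\in\mathcal F$ to the *cell* of a cover element within distance $\epsilon$ of $\tilde g$. Put
$$\gamma=\min\{\delta,1/T\},\quad \iota=\ln\frac{18mN_\epsilon}{\gamma},\quad n=\lceil512(1+\sigma^2)m\iota\rceil,\quad \beta=\tfrac32n\epsilon^2+8\sigma^2\iota .$$

Run $8m+1\le9m$ stages of $n$ rounds each, stopping early if round $T$ arrives. In stage $j$, commit exactly on
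$$S_j=\{x:\ g(x)\ge-1\text{ for every }g\text{ in a surviving cell}\}.$$
After the stage, delete each cover element whose squared error on that stage's commits exceeds the minimum over the cover by more than $\beta$. The sets $S_j$ are increasing.

After the last stage, pick a surviving element $\hat f$. From then on, commit exactly when $x\in S_{8m+1}$ and $\hat f(x)>0$. If no element survives at some point, abstain forever.

**Safety.** Fix the inputs. In a given stage, let $\|\cdot\|$ be the Euclidean norm over the committed inputs. Let $\eta$ be the noise vector and $z=\tilde f+\eta$ the vector of observations. For a cover element $u$,
$$Q(u):=\|z-u\|^2-\|z-\tilde f\|^2=\|u-\tilde f\|^2-2\langle\eta,u-\tilde f\rangle .$$
With probability at least $1-\gamma$, we have $|\langle\eta,u-\tilde f\rangle|\le\sigma\sqrt{2\iota}\,\|u-\tilde f\|$ for all stages and all $u$. Then
$$\tfrac12\|u-\tilde f\|^2-4\sigma^2\iota\le Q(u)\le\tfrac32\|u-\tilde f\|^2+4\sigma^2\iota .\tag{4}$$
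The element $f^\circ$ whose cell contains $f$ has $\|f^\circ-\tilde f\|^2\le n\epsilon^2$. By (4), $Q(f^\circ)-\min_uQ(u)\le\beta$, so $f^\circ$ is never deleted. Every commit is then safe, which proves that the learner is $\delta$-robust.

**Regret.** An element $u$ that survives stage $j$ has $Q(u)\le Q(f^\circ)+\beta$. By (4), $\|u-\tilde f\|^2\le4\beta$.

Now let the inputs be i.i.d. Apply the multiplicative Chernoff bound to the $[0,1]$-valued variables $\mathbf 1_{S_j}(u-\tilde f)^2/4$. With probability at least $1-\gamma$, for all $j$ and $u$,
$$n\int_{S_j}(u-\tilde f)^2d\nu\le2\|u-\tilde f\|^2+32\iota .$$
So every element that survives stage $j$, and every $\tilde g$ with $g$ in its cell, has squared $L^2(\nu)$ distance from $\tilde f$ on $S_j$ at most
$$26\epsilon^2+\frac{(128\sigma^2+64)\iota}n\le\frac1{2m}.\tag{5}$$

Some $j\le8m$ has $\nu(S_{j+1}\setminus S_j)\le1/(8m)$. Put $U=\mathcal X\setminus S_{j+1}$. Every $x\in U$ is fatal for some $g$ whose cell survived stage $j$. For that $g$, (5) gives
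$$\int_{\mathcal X\setminus U}(\tilde g-\tilde f)^2d\nu\le\frac1{2m}+\frac4{8m}=\frac1m .$$
Thus $U$ is an $m$-blind spot, and it contains the complement of $S_{8m+1}$.

The final policy therefore loses at most $b_m(f)$ per round outside $S_{8m+1}$. Inside, it loses at most $\int_{S_{8m+1}}|\hat f-\tilde f|\,d\nu\le m^{-1/2}$, by (5) for the last stage. The stages cost at most $18mn$ in total. The failure events contribute at most $2T\cdot2\gamma\le4$. This proves (b). ∎

## C RISK AND REGULARITY

**Risk and the probability of catastrophe.** Write $h_t=h^M(\pi_t)$. Let $\tau$ be the round of the first catastrophe, and let $p=\Pr[\tau\le T]$. Then $p=\mathbb E\sum_{t\le\min\{\tau,T\}}h_t$. Since
$$\mathrm{Risk}\le\sum_{t\le\min\{\tau,T\}}h_t+\mathbf 1\{\tau\le T\},$$
we get $\mathbb E[\mathrm{Risk}]\le2p$. Conversely, let $\xi$ be the first round with $\sum_{s\le\xi}h_s\ge1$. Then
$$p\le\Pr[\xi\le T]+\mathbb E\sum_{t<\xi,\ t\le T}h_t\le2\,\mathbb E[\mathrm{Risk}].$$

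**Noise-free problems.** Here $d_\pi\in\{0,1\}$, and $d_\pi=0$ implies equal laws and equal rewards.**Gaussian bandits.** Let $u$ be the distance between the two means divided by $\sigma$. Then $d^2=1-e^{-u^2/8}$ and $D_{1+\alpha}=(1+\alpha)u^2/2$. If $d^2\le1/2$, then $u^2\le16d^2$, so $D_{1+\alpha}\le8(1+\alpha)d^2$ and the rewards differ by at most $4\sigma d$. Otherwise the rewards differ by at most $2\le3d$.

**Abstention bandits.** Put $u=\mathbf 1_A(\tilde f-\tilde g)/\sigma$. Then
$$d^2=\int(1-e^{-u^2/8})\,d\nu,\qquad D_{1+\alpha}=\frac1\alpha\ln\int e^{\alpha(1+\alpha)u^2/2}\,d\nu .$$
Since $|u|\le2/\sigma$, both are comparable to $\int u^2d\nu$, with constants depending only on $\alpha$ and $\sigma$. The rewards differ by at most $\sigma(\int u^2d\nu)^{1/2}$.

**Markov decision processes.** Let $L\le e^\Lambda$ be the trajectory likelihood ratio, and let $\alpha=1/\Lambda$. Define
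$$\phi(L)=\frac{L^{1+\alpha}-1-(1+\alpha)(L-1)}\alpha,\qquad \psi(L)=L\ln L-L+1 .$$
Both functions and their first derivatives vanish at 1, and $\phi''\le2e\psi''$ on $(0,e^\Lambda]$. Hence $\phi\le2e\psi$ on that interval.

Write $w=\sqrt L$. For $w\le2$, the inequality $\ln w\le w-1$ gives $\psi\le(2w+1)(w-1)^2\le5(w-1)^2$. For $w\ge2$, we have $\psi\le\Lambda w^2\le4\Lambda(w-1)^2$. Since $\mathbb E(w-1)^2=2d^2$,
$$D_{1+\alpha}\le\mathbb E\,\phi(L)\le20e\Lambda d^2\le55\Lambda d^2 .$$
The reward is a $[-1,1]$-valued function of the trajectory, so the mean rewards differ by at most $2\sqrt2\,d$. ∎
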